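# Exact Capacity of Distributed MISO and MIMO Channels with Joint Power Constraints for Sum Backhaul Rates up to a Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a Gaussian channel in which $L$ multi-antenna stations serve one multi-antenna receiver under joint sum and per-antenna power constraints. The channel is constant and known. The stations obtain the message over backhaul links that share a finite total rate. For every such channel, we determine the exact capacity for all total backhaul rates up to a threshold, and show that correlated Gaussian codebooks achieve it. For a fixed channel matrix, the capacity at the threshold is within $O(1/\mathrm{SNR})$ of the capacity with unlimited backhaul. With one receive antenna, the result covers every received SNR up to the fully coherent value minus $L-1$. If the stations also have one antenna each, the optimal strategy is given in closed form. The converse rests on a sharp inequality between mutual information and the total correlation of the transmitted signals, valid for all block lengths. This inequality also gives the capacity for an explicit family of individual link rates and, up to the corresponding threshold, the sum capacity of an uplink with a rate-limited coordinator. Above the threshold the Gaussian formula can fail, and we obtain only bounds and isolated capacity points.**

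***Index Terms*—Sum power constraint, per-antenna power constraint, backhaul, multiple access diamond channel, total correlation, capacity.**

## I. Introduction

The capacity of a multi-antenna channel under joint sum and per-antenna power constraints is well understood when every antenna knows the whole message. Vu [2] solved the MISO problem with per-antenna constraints. Cao *et al.* [1] added the sum constraint and showed that beamforming with a clipped power allocation is optimal; see also [3], [4]. One of the main motivations in [1] is a distributed transmitter, whose stations have separate power budgets and cooperate over fast links. This raises the question of how fast the links have to be, and what the stations should transmit when the links are slower.

With finite links the system is a relay network, known as the multiple access diamond channel or the single-user downlink of a cloud radio access network. Identical data at all stations give the full beamforming gain but waste backhaul. Independent data use the backhaul efficiently but give no beamforming gain. Traskov and Kramer [5] interpolated between the two with correlated codebooks of the Marton type [20].

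Matching converses are known in special cases. Kang, Liu and Chong [6] adapted Ozarow's multiple description argument [14] to two scalar relays. Saeedi Bidokhti and Kramer [7] strengthened it and obtained the capacity for two scalar relays whenever the sum of the link rates is below a threshold. With Shamai [8], they treated symmetric scalar networks with more relays, where the bounds meet in certain ranges of the link rate. Conferencing relays are considered in [9]. For general gains and antenna numbers, distributed decode–forward [10] comes within an additive gap of capacity. The gap in [11] is logarithmic in the number of stations, and the sum backhaul constraint is studied in [12]. For the uplink, Noorzad, Effros and Langberg [13] showed that the sum capacity can grow with infinite slope in the rate of a coordinating node.

In this paper we prove a matching converse for any number of stations, any antenna numbers and any channel matrix, for total backhaul rates up to a threshold. For two scalar relays our optimality condition reduces to that of [7], and for symmetric scalar networks the result overlaps with [8]. To our knowledge, the general case is new.

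As in [6]–[8], we use Ozarow's idea of an auxiliary variable that makes the optimal inputs conditionally independent. In those works it is a noisy copy of the channel output, which need not be Gaussian for a general code. We first map the output to an exactly Gaussian sequence and only then add noise. The map is Rosenblatt's quantile transform [15]. Its use to compare entropy with correlation goes back to Talagrand [16], and the Lipschitz property that we need is a case of a bound of Bakry and Ledoux [17]. Couplings with a Gaussian vector were used for a different relay converse by Bai, Wu and Özgür [18]. The step that makes our converse exact at finite SNR is Lemma 3, which separates the signal from the channel noise without loss.

Section II gives the model. Section III states the capacity results and their ingredients. Section IV gives the closed-form strategy for MISO channels, and Section V contains examples. Proofs are in the Appendix.

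*Notation.* Logarithms are natural. We write $(\cdot)^H$ for conjugate transpose, $\succcurlyeq$ for the positive semi-definite order, and $(x)^+=\max(x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

## II. System Model and Constraints

### A. System Model

There are $L\ge2$ stations with $N_t$ antennas in total. Station $b$ transmits the vector $x_b$, and the receiver observes

$$y=\sum_{b=1}^L H_bx_b+z=Hx+z,\qquad z\sim\mathcal{CN}(0,I).\tag{1}$$

The matrix $H$ is constant, known everywhere, and has rank $m\ge1$. After projecting $y$ onto the column space of $H$, we may assume that $H$ has $m$ rows. Capital letters $X_b$, $X$ and $Y$ denote sequences of length $n$.

### B. Power and Link Constraints

*1) Joint Sum and Per-antenna Power Constraints:* For positive limits $P_{tot}$ and $\hat P_i$, every code must satisfy

$$\frac1n\sum_{t=1}^n\mathbb E[x(t)x(t)^H]\in\mathcal S:=\{Q\succcurlyeq0:\ \mathrm{tr}\,Q\le P_{tot},\ Q_{ii}\le\hat P_i\ \forall i\}.\tag{2}$$

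The diagonal block of $Q$ that belongs to station $b$ is denoted by $Q_b$.

*2) Downlink with Finite Backhaul:* A central unit maps a uniform message to $L$ indices. Index $b$ has rate $C_b$ and determines $X_b$. The tuple $(R,C_1,\dots,C_L)$ is achievable if, for every $\epsilon>0$, there are arbitrarily long codes with message rate at least $R-\epsilon$, link rates at most $C_b+\epsilon$, and error probability at most $\epsilon$. The capacity $R_{dl}(C_1,\dots,C_L)$ is the largest achievable $R$. Its supremum subject to $\sum_bC_b\le C_{tot}$ is $R_{dl}(C_{tot})$.

*3) Uplink with a Coordinator:* Here the stations are users with independent uniform messages. A coordinator that knows all messages sends an index to each user, at total rate at most $\tau$. The sequence $X_b$ depends on the message and the index of user $b$. This is the model of [13] with unlimited links into the coordinator. Its sum capacity, defined in the same way, is $R_{ul}(\tau)$.

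## III. Problem Formulations and Solutions

### A. Review of Known Results

Let $f(Q)=\log\det(I+HQH^H)$. With unlimited links the capacity is

$$R_\infty=\max_{Q\in\mathcal S}f(Q).$$

For $m=1$ the optimal powers have the form $P_i=\min\{\hat P_i,\alpha|h_i|^2\}$ [1], [3].

Let $R_0$ be the maximum of $f$ over block-diagonal $Q\in\mathcal S$. Independent codebooks achieve $R_0$ with total backhaul rate $R_0$. Hence $R_{dl}(C_{tot})=C_{tot}$ for $C_{tot}\le R_0$.

Rates above $R_0$ require dependent signals. We measure dependence by the total correlation

$$T(X)=D(P_X\,\|\,P_{X_1}\times\dots\times P_{X_L}).$$

For $x\sim\mathcal{CN}(0,Q)$ we write $T(Q)$. If $Q$ is nonsingular,

$$T(Q)=\sum_b\log\det Q_b-\log\det Q.$$

In general the same formula holds after each block is restricted to the range of $Q_b$, and its value may be $+\infty$. As a relative entropy, $T(Q)$ is lower semicontinuous.

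### B. Capacity with a Sum Backhaul Constraint

*1) Problem Formulation and Main Result:* For $\lambda>0$ consider

$$\text{maximize } f(Q)-\lambda T(Q)\quad\text{subject to } Q\in\mathcal S.\tag{3}$$

A maximizer exists by compactness. Let $s$ be the maximum over $Q\in\mathcal S$ of the smallest eigenvalue of $HQH^H$, and put

$$\frac1{\lambda_0}=\max\Big\{1,\ \frac{1+s}{m}-(L-1)\Big\}.\tag{4}$$

Let $\bar Q$ solve (3) for $\lambda=\lambda_0$. Define

$$\bar R=f(\bar Q),\qquad\bar\tau=T(\bar Q),\qquad\bar C=\bar R+\bar\tau.$$

Appendix F shows that these values do not depend on the choice of $\bar Q$.

**Theorem 1.** *For every channel (1) with the constraints (2), the following hold.*

*(a) If $0\le C_{tot}\le\bar C$, then*

$$R_{dl}(C_{tot})=\max_{Q\in\mathcal S}\ \min\{f(Q),\ C_{tot}-T(Q)\}.\tag{5}$$

*(b) If $0\le\tau\le\bar\tau$, then $R_{ul}(\tau)=\max\{f(Q):Q\in\mathcal S,\ T(Q)\le\tau\}$.*

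*(c) The rate at the threshold satisfies*

$$R_\infty-\bar R<m\log\big(1+\lambda_0(L-1)\big).\tag{6}$$

*In particular, for $m=1$ we have $e^{R_\infty}-1=s$ and $e^{\bar R}-1>s-(L-1)$.*

*Proof:* See Appendix F, which combines the results below. ∎

For $C_{tot}>\bar C$ the capacity lies in $[\bar R,R_\infty]$. If $H$ is fixed and all power limits are multiplied by a common factor, $s$ grows by that factor. The length of this interval is therefore $O(1/\mathrm{SNR})$.

*2) Properties of the Optimal Transmit Strategy:* The optimal input consists of a common Gaussian vector and an independent part at each station. We first describe inputs of this kind.

**Lemma 1.** *Let $K$ be a positive diagonal $m\times m$ matrix and let $Q_1,\dots,Q_L\succcurlyeq0$. Put $A_b=H_b^HK$, and define $B_b\succcurlyeq0$, $F_b$ and $N_b$ by*

$$B_b+B_b^2=A_b^HQ_bA_b,\quad F_b=Q_bA_b(I+B_b)^{-1},\quad N_b=Q_b-F_bF_b^H.\tag{7}$$

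*Then $N_b\succcurlyeq0$. Let $x_b=F_bg+n_b$, where $g\sim\mathcal{CN}(0,I)$ and the $n_b\sim\mathcal{CN}(0,N_b)$ are independent. The covariance $Q$ of $x$ has diagonal blocks $Q_b$. With $B=\sum_bB_b$, and for every set $\mathcal A$ of stations,*

$$KHQH^HK=B+B^2,\qquad I(x_{\mathcal A};g)=\log\det\Big(I+\sum_{b\in\mathcal A}B_b\Big),\tag{8}$$

$$T(Q)=\sum_b\log\det(I+B_b)-\log\det(I+B).\tag{9}$$

*Proof:* See Appendix A. ∎

Given $\lambda>0$ and $Q\in\mathcal S$, rotate the receiver coordinates so that $HQH^H=U=\mathrm{diag}\{u_k\}$. Define $\Theta=\mathrm{diag}\{\theta_k\}$ and $K=\mathrm{diag}\{\kappa_k\}$ by

$$\theta_k=\frac1{\lambda(1+u_k)},\qquad\kappa_k=\sqrt{\theta_k(1+\theta_ku_k)}.\tag{10}$$

We call $(\lambda,Q)$ *stationary* if two conditions hold.

- (S1) Lemma 1, applied to $K$ and the diagonal blocks of $Q$, returns $Q$. By (8) and (10), this implies $B=\Theta U$.
- (S2) For every $Q'\in\mathcal S$,
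$$\sum_b\mathrm{tr}\big[(I+B_b)^{-1}A_b^HQ_b'A_b\big]\le\mathrm{tr}\,B.\tag{11}$$

**Lemma 2.** *If $Q$ solves (3), then $(\lambda,Q)$ is stationary.*

*Proof:* See Appendix B. The proof allows singular blocks, so antennas may be switched off. ∎

*3) Optimality of Gaussian Inputs:* The next lemma shows that a signal which conveys information through Gaussian noise must be strongly correlated with an exactly Gaussian variable.

**Lemma 3.** *Let $S$ be a real random variable with finite second moment, $V$ a random vector, and $Z\sim\mathcal N(0,1)$ independent of $(S,V)$. Let $Y=S+Z$ have conditional distribution function $F(\cdot|V)$, and put $G=\Phi^{-1}(F(Y|V))$. Then $G\sim\mathcal N(0,1)$ is independent of $V$, the pair $(G,V)$ determines $Y$, and*

$$\mathbb E[SG]\ge2\sinh I(S;Y|V).\tag{12}$$

*Proof:* See Appendix C. ∎

**Theorem 2.** *Let $(\lambda,Q)$ be stationary with $\theta_k\le1$ for all $k$. For every $n$ and every random input sequence $X$ that satisfies (2),*

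$$\frac1nI(X;Y)-\frac\lambda nT(X)\le f(Q)-\lambda T(Q).\tag{13}$$

*Equality requires $I(X;Y)=nf(Q)$.*

*Proof:* See Appendix D. ∎

*4) Individual Link Rates:* The total backhaul rate can in general be divided among the stations in many optimal ways.

**Theorem 3.** *Let $(\lambda,Q)$ be stationary with $\theta_k\le1$ for all $k$. Suppose that $\rho_1,\dots,\rho_L\ge0$ satisfy*

$$\sum_{b\in\mathcal A}\rho_b\le\log\det\Big(I+(I-\Theta)K^{-2}\sum_{b\in\mathcal A}B_b\Big)\tag{14}$$

*for all $\mathcal A$, with equality for $\mathcal A=\{1,\dots,L\}$. Put $C_b=\log\det(I+B_b)+\rho_b$. Then $\sum_bC_b=f(Q)+T(Q)$, and*

$$R_{dl}(C_1,\dots,C_L)=R_{dl}\big(f(Q)+T(Q)\big)=R_{ul}\big(T(Q)\big)=f(Q).$$

*Proof:* See Appendix E. ∎

Thus link $b$ spends the rate $I(x_b;g)$ on aligning its station with the common vector. The remaining rates form a sum-rate optimal point of an ordinary Gaussian multiple access channel.

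## IV. Algorithm for the Optimal MISO Transmit Strategy

In this section $m=1$, each station has one antenna, and $y=\sum_ih_ix_i+z$ with all $h_i\ne0$. Fix $\kappa>0$. If $P_{tot}\ge\sum_i\hat P_i$, let $P_i=\hat P_i$. Otherwise let

$$P_i=\min\Big\{\hat P_i,\ \frac{(|h_i|^2-\mu)^+}{\kappa^2\mu^2}\Big\},\tag{15}$$

where $\mu>0$ is chosen so that $\sum_iP_i=P_{tot}$. Put

$$\beta_i=\tfrac12\Big(\sqrt{1+4\kappa^2|h_i|^2P_i}-1\Big),\qquad\beta=\sum_i\beta_i.\tag{16}$$

**Corollary 1.** *If $\kappa^2\le1+\beta$, then $R_{dl}(C_{tot})=R$ for*

$$R=\log\Big(1+\frac{\beta(1+\beta)}{\kappa^2}\Big),\qquad C_{tot}=R+\sum_i\log(1+\beta_i)-\log(1+\beta).\tag{17}$$

*An optimal input distribution is*

$$x_i=\frac{h_i^*}{|h_i|}\sqrt{\frac{P_i}{1+\beta_i}}\Big(\sqrt{\beta_i}\,g+v_i\Big),\tag{18}$$

*with independent $g,v_i\sim\mathcal{CN}(0,1)$. Every $C_{tot}\in(R_0,\bar C]$ arises from such a $\kappa$.*

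*Proof:* See Appendix G. ∎

The allocation (15) differs from that of [1] by the offset $\mu$. With finite backhaul, antennas with $|h_i|^2\le\mu$ are switched off. The clipping recursion of [1] still applies.

**Algorithm 1** (for $P_{tot}<\sum_i\hat P_i$ and given $\kappa$).

1. Set $\mathcal I=\{1,\dots,N_t\}$ and $P=P_{tot}$.
2. Solve $\sum_{i\in\mathcal I}(|h_i|^2-\mu)^+=\kappa^2\mu^2P$ for $\mu>0$. Set $P_i=(|h_i|^2-\mu)^+/(\kappa\mu)^2$ for $i\in\mathcal I$.
3. If some of these $P_i$ exceed $\hat P_i$, fix them at $\hat P_i$, subtract those limits from $P$, remove the indices from $\mathcal I$, and return to step 2.
4. Evaluate (16). If $\kappa^2\le1+\beta$, output (17) and (18).

Each pass through step 3 leaves more power for the remaining antennas and so lowers $\mu$. A clipped antenna therefore stays above its limit in the unclipped formula, and the final powers satisfy (15).

Lemma 3 also gives a bound that is valid above the threshold.

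**Proposition 1.** *Let $P_{tot}\ge\sum_i\hat P_i$ and $a_i=|h_i|\sqrt{\hat P_i}$. For all link rates, $R=R_{dl}(C_1,\dots,C_{N_t})$ satisfies*

$$2\sinh(R/2)\le\sum_ia_i\sqrt{1-e^{-C_i}}.\tag{19}$$

*For every partition of the antennas into clusters, there are positive link rates, constant on each cluster, for which equality is achieved by sending identical data within each cluster.*

*Proof:* See Appendix H. ∎

**Remark 1.** Some threshold is necessary in Theorem 1(a). In the setting of Proposition 1, the budget $C_{tot}=N_tR_\infty$ achieves $R_\infty$ by sending the whole message to every station. But $f(Q)=R_\infty$ forces perfectly correlated inputs, so $T(Q)=\infty$. The right side of (5) is then strictly smaller than $R_\infty$. We do not claim that $\bar C$ is the largest valid threshold.

## V. Numerical Examples

Rates in this section are in bits per channel use.

*a) Joint power constraints:* We take the three-antenna channel of [1], with $(|h_i|^2)=(0.58,1,0.41)$, $\hat P_i=10$ and $P_{tot}=25$. Algorithm 1 gives the following capacity points.

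| $\kappa$ | $(P_1,P_2,P_3)$ | $C_{tot}$ | Capacity |
|---|---|---|---|
| $\to0$ | (10, 10, 5) | 4.24 | 4.24 |
| 0.5 | (10, 10, 5) | 5.69 | 5.01 |
| 1 | (9.65, 10, 5.35) | 7.02 | 5.28 |
| 3 | (9.03, 10, 5.97) | 9.75 | 5.52 |
| 6.9 | (8.89, 10, 6.11) | 12.02 | 5.59 |

With unlimited links the powers are approximately $(8.8,10,6.2)$, and $R_\infty=5.65$.

*b) A symmetric array:* Let $N$ antennas have equal gains, equal link rates and per-antenna SNR $\gamma$. Write the received SNR as $\Gamma N\gamma$, where $\Gamma\in[1,N)$ is the beamforming gain. Substituting $\beta_i=(\Gamma-1)/(N-\Gamma)$ in (17) gives

$$R=\log_2(1+\Gamma N\gamma),\qquad C_{tot}=R+(N-1)\log_2\frac{N-1}{N-\Gamma}-\log_2\Gamma.$$

This is the capacity whenever $\Gamma-1\le\gamma\Gamma(N-\Gamma)$. Equal link rates are covered by Theorem 3, by symmetry. For $N=64$ and $\gamma=1$, all gains $1\le\Gamma\le63$ are included.

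| $\Gamma$ | 1 | 2 | 4 | 8 | 16 | 32 | 63 |
|---|---|---|---|---|---|---|---|
| $C_{tot}$ | 6.02 | 7.47 | 10.44 | 16.71 | 30.72 | 67.57 | 382.57 |
| Capacity | 6.02 | 7.01 | 8.01 | 9.00 | 10.00 | 11.00 | 11.98 |

Here $R_\infty=12.00$, and sending the whole message to every station uses about 768 bits of backhaul. Half of the full beamforming gain needs only 67.57 bits, and no code can obtain that rate with less.

## VI. Conclusions

We determined the capacity of a distributed multi-antenna transmitter with one receiver, under joint sum and per-antenna power constraints, for all sum backhaul rates up to a threshold. In this range the least backhaul needed for a rate is the rate itself plus the least total correlation of a Gaussian input that supports it. The same tradeoff gives the sum capacity of the uplink with a coordinator. The capacity remains open, in general, for budgets above the threshold and for individual link rates outside Theorem 3 and Proposition 1.

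## Appendix

We use the following identity. For any $V$ with $I(X;V)<\infty$, expanding $D(P_{X|V}\|\prod_bP_{X_b}|P_V)$ in two ways gives

$$T(X)=\sum_bI(X_b;V)-I(X;V)+T(X|V).\tag{20}$$

The conditional total correlation $T(X|V)$ is nonnegative, and it vanishes if the $X_b$ are conditionally independent given $V$.

### A. Proof of Lemma 1

Write $F_b=Q_b^{1/2}M$ with $M=Q_b^{1/2}A_b(I+B_b)^{-1}$. Then $M^HM=B_b(I+B_b)^{-1}\preccurlyeq I$, so $N_b\succcurlyeq0$. From (7),

$$A_b^HF_b=B_b,\qquad N_bA_b=F_b(I+B_b)-F_bB_b=F_b,\qquad A_b^HN_bA_b=B_b.\tag{21}$$

Hence $KHx=Bg+\sum_bA_b^Hn_b$ has covariance $B^2+B$.

Given $g$, the $x_b$ are independent with laws $\mathcal{CN}(N_bA_bg,N_b)$. The likelihood of $x_b$ relative to $\mathcal{CN}(0,N_b)$ is $\exp(2\,\mathrm{Re}\,g^HA_b^Hx_b-g^HB_bg)$. The posterior of $g$ given $x_{\mathcal A}$ therefore has precision $I+\sum_{b\in\mathcal A}B_b$, which proves (8). In particular,

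$$g\,|\,x\sim\mathcal{CN}\big((I+B)^{-1}KHx,\ (I+B)^{-1}\big).\tag{22}$$

Equation (9) follows from (20) with $V=g$. ∎

### B. Proof of Lemma 2

*1) Condition (S1):* Let $E$ be block diagonal, with the columns of its $b$-th block forming an orthonormal basis of the range of $Q_b$. Since $T(Q)<\infty$, we have $Q=E\tilde QE^H$ with $\tilde Q\succ0$.

Small changes of the off-diagonal blocks of $\tilde Q$ are feasible and leave every $Q_b$ unchanged. The derivative of the objective in these directions must vanish. Since $(I+U)^{-1}=\lambda\Theta$, this says that

$$\Delta=\tilde Q^{-1}+E^HH^H\Theta HE$$

is block diagonal. Thus $N=E\Delta^{-1}E^H\succcurlyeq0$ is block diagonal. By the matrix inversion lemma,

$$Q=N+FF^H,\qquad F=QH^H(\Theta^{-1}+U)^{-1/2}.$$

It follows that $NH^H=QH^H(I+\Theta U)^{-1}$. By (10), $F=NH^HK$, so its blocks satisfy $F_b=N_bA_b$.

Put $B_b=A_b^HN_bA_b$. Then $Q_bA_b=F_b(I+B_b)$ and $A_b^HQ_bA_b=B_b+B_b^2$. So $B_b$, $F_b$ and $N_b$ are the matrices in (7), which proves (S1).

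*2) Condition (S2):* Fix $Q'\in\mathcal S$. Keep $K$ fixed and apply Lemma 1 to the blocks $(1-\epsilon)Q_b+\epsilon Q_b'$ for $0\le\epsilon\le1$. The resulting covariance lies in $\mathcal S$, because the power constraints are linear and involve only the diagonal. By (8) and (9), its objective value is

$$J(\epsilon)=\log\det\big(I+K^{-1}(B+B^2)K^{-1}\big)+\lambda\log\det(I+B)-\lambda\sum_b\log\det(I+B_b).$$

The matrices $B_b$ depend smoothly on $\epsilon$, since $B_b=\frac12((I+4A_b^HQ_bA_b)^{1/2}-I)$. By (S1), $J(0)$ is the optimal value, so $J'(0)\le0$.

At $\epsilon=0$ we have $K^{-2}(I+U)^{-1}=\lambda(I+B)^{-1}$. The first two terms of $J$ therefore have derivative

$$\lambda\,\mathrm{tr}\big[(I+B)^{-1}(I+2B)\dot B\big]+\lambda\,\mathrm{tr}\big[(I+B)^{-1}\dot B\big]=2\lambda\,\mathrm{tr}\,\dot B.$$

Differentiating (7) gives $\dot B_b+B_b\dot B_b+\dot B_bB_b=A_b^H(Q_b'-Q_b)A_b$. Hence

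$$\frac{J'(0)}\lambda=\sum_b\mathrm{tr}\big[(2I-(I+B_b)^{-1})\dot B_b\big]=\sum_b\mathrm{tr}\big[(I+B_b)^{-1}A_b^H(Q_b'-Q_b)A_b\big].$$

By (7), $\mathrm{tr}[(I+B_b)^{-1}A_b^HQ_bA_b]=\mathrm{tr}\,B_b$. This proves (11). ∎

### C. Proof of Lemma 3

Condition on $V=v$. The distribution function $F(y)=\mathbb E\,\Phi(y-S)$ has the positive continuous density $p(y)=\mathbb E\,\phi(y-S)$. Thus $\psi=\Phi^{-1}\circ F$ is an increasing $C^1$ bijection of the real line, and $G=\psi(Y)$ is standard normal. This proves all claims except (12).

The function $\mathcal J=\phi\circ\Phi^{-1}$ is concave, since $\mathcal J''=-1/\mathcal J$. By Jensen's inequality,

$$p(y)=\mathbb E\,\mathcal J(\Phi(y-S))\le\mathcal J(F(y))=\phi(\psi(y)).$$

Therefore $\psi'=p/\phi(\psi)\in(0,1]$. The variable $\ell=-\log\psi'(Y)$ is nonnegative, and

$$\mathbb E\,\ell=h(Y)-h(G)=h(Y)-h(Z)=I(S;Y).$$

We apply Gaussian integration by parts twice. Since $\psi$ is Lipschitz and $Z$ is independent of $S$,

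$$\mathbb E[ZG]=\mathbb E\,\psi'(Y)=\mathbb E\,e^{-\ell}.$$

Since $Y=\psi^{-1}(G)$,

$$\mathbb E[YG]=\mathbb E\,(\psi^{-1})'(G)=\mathbb E\,e^{\ell}.$$

The second identity is justified by Tonelli's theorem, because $\psi^{-1}$ is increasing. Its left side is finite by the Cauchy–Schwarz inequality.

Subtracting gives $\mathbb E[SG]=2\,\mathbb E\sinh\ell$. Now average over $v$ and use the convexity of $\sinh$ on $[0,\infty)$. ∎

### D. Proof of Theorem 2

*1) The auxiliary sequence:* Use the receiver coordinates of (10). List the real and imaginary parts of all entries of $\sqrt2\,Y$ as $Y_j=S_j+Z_j$ for $j=1,\dots,2mn$. The $Z_j$ are independent standard normal variables. Let $\mathcal K_k$ be the set of the $2n$ indices that belong to receive coordinate $k$.

Apply Lemma 3 to $Y_j$ with $V=Y^{j-1}$, and call the result $G_j$. The $G_j$ are i.i.d. standard normal, and $G^j$ and $Y^j$ determine each other. Put

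$$\iota_j=2I(X;Y_j|Y^{j-1})=2I(S_j;Y_j|Y^{j-1}).$$

Then

$$\frac1nI(X;Y)=\frac1{2n}\sum_j\iota_j,\qquad\mathbb E[S_jG_j]\ge2\sinh(\iota_j/2).\tag{23}$$

Let $\eta_k=\theta_k(1+u_k)/(1+\theta_ku_k)$. The hypothesis $\theta_k\le1$ gives $\eta_k\in(0,1]$. With new independent standard normal variables $G_j'$, define

$$\tilde G_j=\sqrt{\eta_k}\,G_j+\sqrt{1-\eta_k}\,G_j',\qquad j\in\mathcal K_k.$$

Reassemble these variables, divided by $\sqrt2$, into complex vectors $\tilde g(1),\dots,\tilde g(n)$. These vectors are i.i.d. $\mathcal{CN}(0,I)$, whatever the law of $X$.

*2) Upper bound on $I(X;\tilde G)$:* Given $(X,G^{j-1})$, the vector $\tilde G^{j-1}$ is independent of $\tilde G_j$. Hence

$$h(\tilde G|X)\ge\sum_jh(\tilde G_j|X,G^{j-1}).$$

Also, $h(G_j|X,G^{j-1})=\frac12\log(2\pi e)-\iota_j/2$. The conditional entropy power inequality [19] states that $e^{2h(A+W|V)}\ge e^{2h(A|V)}+e^{2h(W)}$ for real $A$ and Gaussian $W$ independent of $(A,V)$. It gives

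$$\frac1nI(X;\tilde G)\le-\frac1{2n}\sum_k\sum_{j\in\mathcal K_k}\log\big(1-\eta_k+\eta_ke^{-\iota_j}\big)<\infty.\tag{24}$$

*3) Lower bound on $\sum_bI(X_b;\tilde G)$:* Let $Q'\in\mathcal S$ be the matrix on the left of (2). Entropy is at most cross-entropy. We bound $h(\tilde G|X_b)$ using the test density under which the $\tilde g(t)$ are independent with laws

$$\mathcal{CN}\big((I+B_b)^{-1}A_b^Hx_b(t),\ (I+B_b)^{-1}\big).$$

Since the $\tilde g(t)$ are exactly i.i.d. $\mathcal{CN}(0,I)$, expanding the quadratic form yields

$$\begin{aligned}\frac1nI(X_b;\tilde G)\ge{}&\log\det(I+B_b)-\mathrm{tr}\,B_b-\mathrm{tr}\big[(I+B_b)^{-1}A_b^HQ_b'A_b\big]\\&+\frac2n\sum_t\mathrm{Re}\,\mathbb E\big[\tilde g(t)^HA_b^Hx_b(t)\big].\end{aligned}$$

Sum over $b$. Because $\sum_bA_b^Hx_b=KHx$, the last terms add up to

$$\frac1n\sum_k\kappa_k\sqrt{\eta_k}\sum_{j\in\mathcal K_k}\mathbb E[S_jG_j].$$

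Using (11) and (23), we obtain

$$\frac1n\sum_bI(X_b;\tilde G)\ge\sum_b\log\det(I+B_b)-2\,\mathrm{tr}\,B+\frac1{2n}\sum_k\sum_{j\in\mathcal K_k}4\kappa_k\sqrt{\eta_k}\,\sinh\frac{\iota_j}2.\tag{25}$$

*4) Combining the bounds:* Define

$$\chi_k(\iota)=4\kappa_k\sqrt{\eta_k}\,\sinh(\iota/2)+\log(1-\eta_k+\eta_ke^{-\iota}).$$

This function is strictly convex on $[0,\infty)$. Let $\iota_k^*=\log(1+u_k)$. From

$$\kappa_k\sqrt{\eta_k}=\theta_k\sqrt{1+u_k},\qquad1-\eta_k+\eta_ke^{-\iota_k^*}=\frac1{1+\theta_ku_k},$$

we get

$$\chi_k(\iota_k^*)=2\theta_ku_k-\log(1+\theta_ku_k),\qquad\chi_k'(\iota_k^*)=\theta_k(2+u_k)-\theta_k=\frac1\lambda.$$

Since $B=\Theta U$, equation (9) gives

$$\sum_b\log\det(I+B_b)-2\,\mathrm{tr}\,B=T(Q)-\sum_k\chi_k(\iota_k^*).$$

Insert (24) and (25) into (20), with $V=\tilde G$. Then bound each $\chi_k$ below by its tangent at $\iota_k^*$:

$$\begin{aligned}\frac1nT(X)&\ge T(Q)+\frac1{2n}\sum_k\sum_{j\in\mathcal K_k}\big[\chi_k(\iota_j)-\chi_k(\iota_k^*)\big]\\&\ge T(Q)+\frac1\lambda\Big(\frac1nI(X;Y)-f(Q)\Big).\end{aligned}$$

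This is (13). By strict convexity, equality requires $\iota_j=\iota_k^*$ for all $k$ and all $j\in\mathcal K_k$. In that case $I(X;Y)=nf(Q)$. ∎

### E. Proof of Theorem 3

The right side of (14) for the full set is $\sum_k\log\frac{1+u_k}{1+\theta_ku_k}$. Together with (9), this gives $\sum_bC_b=f(Q)+T(Q)$.

*1) Converse:* In a downlink code each $X_b$ is discrete, with entropy $\mathsf H(X_b)$ at most $n$ times its link rate. If the total link rate is $C$, then

$$nC\ge\sum_b\mathsf H(X_b)=\mathsf H(X)+T(X)\ge I(X;Y)+T(X).$$

With (13), this gives

$$\frac{1+\lambda}nI(X;Y)\le f(Q)+\lambda\big(C-T(Q)\big).$$

As $C\to f(Q)+T(Q)$, Fano's inequality yields $R\le f(Q)$.

In an uplink code with coordinator rate $\tau$, let $W_b$ consist of the message and the index of user $b$. The messages are independent, so

$$T(W)=\sum_b\mathsf H(W_b)-\mathsf H(W)\le n\tau.$$

By data processing, $T(X)\le n\tau$. Now (13) and Fano's inequality give

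$$R_{ul}(\tau)\le f(Q)+\lambda\big(\tau-T(Q)\big).\tag{26}$$

*2) The required rates:* Take the Gaussian input of Lemma 1. By (22) and (10), $g$ is a scaled observation of $Hx$ in independent noise of covariance $\Theta^{-1}$. Since $\Theta\preccurlyeq I$, we can realize $y$ as the sufficient statistic of two conditionally independent observations of $Hx$: the observation $g$, and another with precision $I-\Theta$. Then $x-y-g$ is a Markov chain.

The $x_b$ are independent given $g$, so

$$I(x_b;y,x^{b-1})=\log\det(I+B_b)+I(x_b;y|g,x^{b-1}).\tag{27}$$

By (21), $H_bx_b$ has conditional covariance $K^{-1}B_bK^{-1}$ given $g$. The right side of (14) is therefore $I(x_{\mathcal A};y|g,x_{\mathcal A^c})$. Thus the admissible vectors $\rho$ form the dominant face of a multiple access polymatroid. Its vertices are the vectors $(I(x_b;y|g,x^{b-1}))_b$ for the different orders of the stations.

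By time sharing, it suffices to achieve the link rates (27). Put

$$q_b=I(x_b;x^{b-1}),\qquad r_b=I(x_b;y|x^{b-1}).$$

Then (27) equals $q_b+r_b$, while $\sum_bq_b=T(Q)$ and $\sum_br_b=f(Q)$. A station with $B_b=0$ has $F_b=0$ and $H_bx_b=0$, and can stay silent. For every other station, $r_b\ge I(x_b;g|x^{b-1})>0$ by (8).

*3) Achievability:* We use a successive form of the coding in [5], [20], with the typicality lemmas of [19, Chs. 2–3]. Fix a small $\epsilon>0$.

Scale the inputs down slightly, quantize them toward zero to finite alphabets, and quantize the output. By data processing, $I(x_b;x^{b-1})$ remains at most $q_b$. By lower semicontinuity, a fine enough approximation keeps $I(x_b;y,x^{b-1})$ above $q_b+r_b-\epsilon/4$. Typical sequences then satisfy the power limits.

Station $b$ has an i.i.d. codebook with $e^{n(r_b-2\epsilon)}$ bins of $e^{n(q_b+\epsilon)}$ words each. If the quantized $x_b$ is independent of $x^{b-1}$, we use one word per bin. The $b$-th part of the message selects a bin. For $b=1,\dots,L$, the central unit picks the first word in that bin which is jointly typical with the words already chosen. It sends the bin number and the position of the word to station $b$.

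By the covering lemma, all selections succeed with probability tending to one. If one fails, all stations are told to stay silent. By the conditional typicality lemma, the chosen words are jointly typical with the output with probability tending to one.

The receiver decodes in the same order. At stage $b$ it looks for the unique word that is jointly typical with the output and the earlier words. To bound the error, condition on the messages, the other codebooks, the noise, and the position and value of the word chosen in codebook $b$. This fixes the output and the earlier words.

Every other word of codebook $b$ retains its original law, except that the words preceding the chosen one in its bin are conditioned on having been rejected. Rejection has probability at least $1/2$ for large $n$. Each wrong word is thus accepted with probability at most $2e^{-n(q_b+r_b-\epsilon/2)}$. There are at most $e^{n(q_b+r_b-\epsilon)}$ words, so the error probability tends to zero.

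In the uplink, user $b$ already knows its bin. The coordinator sends only the position, at rate $q_b+\epsilon$. This achieves the sum rate $f(Q)$ with $\tau=T(Q)$. ∎

### F. Proof of Theorem 1

*1) A consequence of stationarity:* Let $Q$ solve (3), and let $Q'\in\mathcal S$. For any vectors $w_b$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_bw_b\Big)^H(LI+B)^{-1}\Big(\sum_bw_b\Big)\le\sum_bw_b^H(I+B_b)^{-1}w_b.$$

Take $w_b=A_b^Hx_b'$ with $x'\sim\mathcal{CN}(0,Q')$, and put $u_k'=(HQ'H^H)_{kk}$. Taking expectations and using Lemma 2, we obtain

$$\sum_k\frac{\kappa_k^2u_k'}{L+\theta_ku_k}\le\sum_k\theta_ku_k.$$

Multiply by $\lambda$, use (10), and add $\sum_k1/(1+u_k)$ to both sides:

$$\sum_k\frac{1+\omega_ku_k'}{1+u_k}\le m,\qquad\omega_k=\frac{1+\theta_ku_k}{L+\theta_ku_k}<1.\tag{28}$$

*2) If $\lambda\ge\lambda_0$, then all $\theta_k\le1$:* Suppose that $\theta_k>1$. Then $\omega_k\ge(1+u_k)/(L+u_k)$. Choose $Q'$ with $HQ'H^H\succcurlyeq sI$. Keeping only the $k$-th term of (28) gives

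$$m\ge\frac{\omega_k(1+s)}{1+u_k}\ge\frac{1+s}{L+u_k}.$$

Together with $u_k\ge0$, this implies $1+u_k\ge1/\lambda_0$. Hence $\theta_k\le\lambda_0/\lambda\le1$, a contradiction. So Theorems 2 and 3 apply to every maximizer of (3) with $\lambda\ge\lambda_0$.

*3) Continuity in $\lambda$:* Let $Q$ and $Q'$ be two maximizers for the same $\lambda\ge\lambda_0$. The input $\mathcal{CN}(0,Q')$ with $n=1$ gives equality in (13). Thus $f(Q')=f(Q)$, and hence $T(Q')=T(Q)$. Denote these common values by $f_\lambda$ and $T_\lambda$.

The optimal value $V(\lambda)$ of (3) is finite and convex on $(0,\infty)$, and therefore continuous. By lower semicontinuity of $T$, every limit point of maximizers for parameters tending to $\lambda$ is a maximizer for $\lambda$. Hence $f_\lambda$ is continuous on $[\lambda_0,\infty)$. So is $T_\lambda=(f_\lambda-V(\lambda))/\lambda$.

Since $V(\lambda)\ge R_0$, we have $f_\lambda\ge R_0$ and $T_\lambda\le(R_\infty-R_0)/\lambda$. As $\lambda\to\infty$, every limit point of the maximizers is therefore block diagonal. It follows that $f_\lambda\to R_0$ and $T_\lambda\to0$.

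*4) Parts (a) and (b):* For $C_{tot}\le R_0$, both sides of (5) equal $C_{tot}$. For $C_{tot}\in(R_0,\bar C]$, the intermediate value theorem gives $\lambda\ge\lambda_0$ with $f_\lambda+T_\lambda=C_{tot}$. By Theorem 3, the capacity is $f_\lambda$. For every $Q'\in\mathcal S$,

$$\min\{f(Q'),C_{tot}-T(Q')\}\le\frac{f(Q')+\lambda(C_{tot}-T(Q'))}{1+\lambda}\le f_\lambda,$$

with equality at a maximizer of (3). This proves (a).

For $\tau\in(0,\bar\tau]$, choose $\lambda\ge\lambda_0$ with $T_\lambda=\tau$. Then $R_{ul}(\tau)=f_\lambda$ by Theorem 3. By (3), $f_\lambda$ is also the largest value of $f$ subject to $T\le\tau$. For $\tau=0$, letting $\lambda\to\infty$ in (26) gives $R_{ul}(0)\le R_0$, which independent codebooks achieve. This proves (b).

*5) Part (c):* Take $\lambda=\lambda_0$. By (10) and step 2,

$$1+\theta_ku_k=1+\frac1{\lambda_0}-\theta_k\ge\frac1{\lambda_0}.$$

Hence $\omega_k\ge\omega:=1/(1+\lambda_0(L-1))$. Since $\omega<1$, (28) gives $\sum_k(1+u_k')/(1+u_k)<m/\omega$.

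Let $Q'$ attain $R_\infty$. By Hadamard's inequality and the concavity of the logarithm,

$$R_\infty-\bar R\le\sum_k\log\frac{1+u_k'}{1+u_k}<m\log\frac1\omega.$$

This is (6). If $m=1$ and $s\ge L-1$, then $1/\omega=(1+s)/(2+s-L)$, which gives the last claim. If $s<L-1$, that claim is trivial. ∎

### G. Proof of Corollary 1

For $m=1$ and scalar stations, Lemma 1 gives $B_i=\beta_i$, the input (18), and received SNR $u=\beta(1+\beta)/\kappa^2$. Put $\theta=\kappa^2/(1+\beta)$ and $\lambda=1/(\theta(1+u))$. Then $\theta u=\beta$, so (10) and (S1) hold. The condition $\theta\le1$ is $\kappa^2\le1+\beta$.

Condition (S2) says that $P$ maximizes $\sum_iw_iP_i'$ over feasible power vectors $P'$, where $w_i=|h_i|^2/(1+\beta_i)>0$. If $P_{tot}\ge\sum_i\hat P_i$, this means $P=\hat P$. Otherwise it means that $\sum_iP_i=P_{tot}$ and that, for some $\mu>0$,

- $w_i\ge\mu$ whenever $P_i>0$;
- $w_i\le\mu$ whenever $P_i<\hat P_i$.

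As a function of $P_i$, the weight $w_i$ decreases strictly from $|h_i|^2$. If $|h_i|^2\ge\mu$, it equals $\mu$ at $P_i=(|h_i|^2-\mu)/(\kappa\mu)^2$. So (S2) is equivalent to (15).

Each component of (15) is continuous and nonincreasing in $\mu$, and ranges from $\hat P_i$ to $0$. There is therefore exactly one such vector with sum $P_{tot}$.

Theorem 3 and (9) now give (17). By Appendix F, every $C_{tot}\in(R_0,\bar C]$ comes from a stationary pair with $\theta\le1$, and such a pair has the form above. ∎

### H. Proof of Proposition 1

Use the variables $G_j$ of Appendix D without added noise, and reassemble them into an i.i.d. complex sequence $g(t)$. By (23) and Jensen's inequality,

$$2\sinh\frac{I(X;Y)}{2n}\le\sum_i\frac1n\sum_t\mathrm{Re}\,\mathbb E[h_ix_i(t)g(t)^*]\le\sum_ia_i\varrho_i.$$

Here $\varrho_i$ is the modulus of $\frac1n\sum_t\mathbb E[x_i(t)g(t)^*]$, divided by the square root of the power of antenna $i$. It is zero for a silent antenna.

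The best time-invariant linear estimate of $g(t)$ from $x_i(t)$ has average squared error $1-\varrho_i^2$. The maximum entropy bound then gives

$$-n\log(1-\varrho_i^2)\le I(X_i;G)\le\mathsf H(X_i)\le n(C_i+\epsilon).$$

Fano's inequality and $\epsilon\to0$ yield (19).

Now fix a partition. Let the antennas of cluster $l$ send the same codeword at full power with matched phases. They act as one antenna whose amplitude $\tilde a_l$ is the sum of their $a_i$. Define $\beta_l\ge0$ by $\beta_l(1+\beta_l)=\kappa^2\tilde a_l^2$, and put $\beta=\sum_l\beta_l$. Since $\beta\le\kappa\sum_l\tilde a_l$, continuity gives a $\kappa>0$ with $\kappa^2=1+\beta$.

For this $\kappa$ we have $\theta=1$. Theorem 3, applied to the clusters, achieves $R=\log(1+\beta)$ with link rates $\log(1+\beta_l)$. For a single cluster this is the point-to-point coding theorem. The right side of (19) is then

$$\sum_l\tilde a_l\sqrt{\frac{\beta_l}{1+\beta_l}}=\frac\beta\kappa=\frac\beta{\sqrt{1+\beta}}=2\sinh(R/2).$$

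So (19) holds with equality. ∎
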